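# Lexicographic Min-Max Multi-distribution Learning: Under ETH, Efficient Learners Cannot Beat the Logarithmic Rate Even on Well-Conditioned Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-distribution learning with the lexicographic min-max (lex-min-max) objective, for $k$ groups and mixtures of at most $k$ hypotheses. Wang, Syed, Schapire and Abernethy (2026) gave an efficient learner with error $O(\log k/\log T)$ from $T$ samples per group, and asked whether this rate can be improved. We show that computation is an obstacle even where the data suffice. Call an instance $\kappa$-conditioned if relaxing the higher levels of its optimum by $\eta$ improves the next level by at most $\kappa\eta$. For constant $\kappa$, we obtain error $O(\sqrt{\log k/T})$, the rate of ordinary min-max learning. However, under the randomized Exponential Time Hypothesis (ETH), there is a constant $\kappa$ for which every polynomial-time learner has error $\Omega(\log k/\log T)$ at each sample size $T=k,k^2,k^3,\dots$. Under randomized Gap-ETH, beating this bound takes time $k^{\Omega(\log k)}$, and for each fixed accuracy $k^{O(\log k)}$ suffices. Without the conditioning assumption, the same lower bound on the error holds unconditionally for all learners, for large $k$ and $k\le T\le 2^{\sqrt k}$.

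**Keywords:** Multi-distribution Learning, Lexicographic Min-Max Optimization, Computational-Statistical Gaps

## 1. Introduction

In multi-distribution learning (MDL), one model must serve $k$ groups, each with its own data distribution (Blum et al., 2017; Haghtalab et al., 2022). The usual goal is to minimize the largest group risk. For an explicit finite class $\mathcal H$, this goal involves no conflict between data and computation: no-regret dynamics reach error $O(\sqrt{\log(k|\mathcal H|)/T})$ in polynomial time.

The largest risk says little about the other groups. Wang et al. (2026) therefore study *lex-min-max* MDL, in which each sorted risk must be nearly optimal among the policies that are no worse at all higher levels. They solve a regularized zero-sum game by stochastic mirror descent. When $|\mathcal H|\le k$, their error is $O(\log k/\log T)$. They leave open whether a faster rate or a matching lower bound exists.

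A likely cause of the slow rate is sensitivity: a tiny concession at one level can allow a large improvement at a later one (Diana et al., 2021; Henzinger et al., 2022; Abernethy et al., 2024). This suggests that a better algorithm should at least be fast on instances whose optimum is not sensitive. *If the optimal policy is well conditioned, can an efficient learner beat the logarithmic rate?*

Under standard complexity assumptions, the answer is no. This is so even though the hypotheses are listed explicitly, mixtures are allowed, and the exact optimum can be computed by linear programming once the risks are known (Ogryczak and Śliwiński, 2006). Our contributions, stated for $|\mathcal H|\le k$, are as follows.

- **A computational lower bound.** Under randomized ETH, there is a constant $\kappa$ such that polynomial-time learners with $T=k^a$ samples have error $\Omega(1/a)=\Omega(\log k/\log T)$ on $\kappa$-conditioned instances. Under randomized Gap-ETH, this extends to time $k^{c\log k}$ for a constant $c>0$ (Theorem 1).
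- **A fast rate on the same instances.** Error $\varepsilon$ is attainable with $O(\log k/\varepsilon^2)$ samples per group, in time $k^{O(\log k/\varepsilon^2)}$ (Theorem 2). So the first bound is computational in nature, and for fixed $\varepsilon$ its time exponent has the right order.
- **An unconditional worst-case bound.** One part of the construction shows that, over all instances, the rate $\log k/\log T$ is optimal for large $k$ and $k\le T\le2^{\sqrt k}$. This includes the factor $\log k$ (Theorem 3).

## 2. Preliminaries

This section fixes the model, the performance measures and the complexity assumptions.

**Notation** We write $\sigma_j(\mathbf r)$ for the $j$-th largest entry of $\mathbf r$. Each $\sigma_j$ is monotone and $1$-Lipschitz in $\|\cdot\|_\infty$. The symbol $\log$ denotes the base-2 logarithm, and $\operatorname{dist}$ denotes Hamming distance.

**Basic setting** There are $k$ distributions, a finite class $\mathcal H$, and a loss with values in $[0,1]$. The *risk matrix* $R\in[0,1]^{k\times\mathcal H}$ lists the expected loss of each hypothesis on each group. A *policy* $\mathbf q\in\Delta(\mathcal H)$ has risk vector $R\mathbf q$. A learner is a randomized algorithm that receives $T$ independent samples from each group and outputs a policy. A time-bounded learner writes its policy as a list of rational numbers.

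Every matrix $R$ arises from binary classification with the 0-1 loss. Take instances in $\{0,1\}^{\mathcal H}$, let the hypotheses be the coordinate functions, and let every label be $0$. In group $i$, make the coordinates independent with means $R_{i,h}$. Our lower bounds use only these instances, so we specify them by their matrices.

### 2.1. Performance Measures and Conditioning

For $\eta\ge0$ and vectors $\mathbf r,\mathbf r'$ of equal length, call a rank $j$ *admissible* if $\sigma_m(\mathbf r')\le\sigma_m(\mathbf r)+\eta$ for all $m<j$. Rank $1$ is always admissible. Define

$$
\operatorname{gain}_\eta(\mathbf r,\mathbf r')=\max_{j\text{ admissible}}\big(\sigma_j(\mathbf r)-\sigma_j(\mathbf r')\big),\qquad
\mathcal E_\eta(\mathbf q)=\sup_{\mathbf q'\in\Delta(\mathcal H)}\operatorname{gain}_\eta(R\mathbf q,R\mathbf q').
$$

**Definition 1 ($\varepsilon$-lex-min-max optimality)** *The error of a policy $\mathbf q$ is $\mathcal E_0(\mathbf q)$. The policy is $\varepsilon$-optimal if its error is at most $\varepsilon$.*

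This is Definition 2 of Wang et al. (2026). Equivalent notions appear in Henzinger et al. (2022) and Hartman et al. (2023).

**Definition 2 ($\kappa$-conditioned instance)** *An instance is $\kappa$-conditioned if some policy $\mathbf q^*$ satisfies $\mathcal E_\eta(\mathbf q^*)\le\kappa\eta$ for every $\eta\ge0$.*

Taking $\eta=0$ shows that $\mathbf q^*$ is an exact lex-min-max optimum. It remains $(2\kappa+2)\eta$-optimal if each entry of $R$ is changed by at most $\eta$. The definition does not require every approximately optimal policy to be close to $\mathbf q^*$.

**Complexity assumptions** In the problem $\mathrm{GapSAT}(D,\gamma)$, the input is a 3-CNF formula with $n$ clauses in which each variable occurs in at most $D$ clauses. The task is to distinguish satisfiable formulas from those in which every assignment violates at least $\gamma n$ clauses. Algorithms may be randomized, with error probability $1/3$.

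- *Gap-ETH* (Dinur, 2016; Manurangsi and Raghavendra, 2016) asserts that, for some constants $D,\gamma,c_0>0$, this problem cannot be solved in time $2^{c_0n}$.
- *ETH* (Impagliazzo and Paturi, 2001) implies that, for some constants $D,\gamma,C_0>0$, it cannot be solved in time $2^{n/(\log n)^{C_0}}$. This follows from sparsification (Impagliazzo et al., 2001) and the PCP theorem of Dinur (2007).

In both statements, the occurrence bound comes from the linear-size reduction of Papadimitriou and Yannakakis (1991). We always mean the randomized versions of these hypotheses.

**Comparison with earlier work** The condition $\mathcal E_\eta(\mathbf q)\le\varepsilon$ is the $(\varepsilon,\eta)$-significant tradeoff notion of Henzinger et al. (2022). They give a set of four alternatives in which no alternative satisfies it. Our Lemma 1 gives a convex example, with constant $\varepsilon$ and inverse-polynomial $\eta$. Abernethy et al. (2024) show that exponential-loss minimizers can approach the exact optimum arbitrarily slowly, which concerns one method and a different error measure. Larsen et al. (2024) prove hardness of derandomizing min-max MDL, whereas we allow randomized policies. We know of no published lower bound for general learners that exhibits the logarithmic rate under Definition 1.

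Tradeoffs between samples and time go back to Decatur et al. (2000). Blanc et al. (2025) base them on worst-case assumptions, for concept classes that encode NP witnesses. As in their work, our reduction runs the learner on data generated without knowing the witness. The reduction also uses birthday repetition (Aaronson et al., 2014), with a fixed partition as in Babichenko et al. (2016). Forcing a nearly uniform marginal by subset-indexed constraints follows Althöfer (1994) and Braverman et al. (2015). The new parts are the statistical construction of Section 4.1 and the sequence of scales that keeps the condition number constant in Section 4.3.

## 3. A Computational-Statistical Gap for Lex-Min-Max MDL

We begin with the main result.

**Theorem 1** *Assume Gap-ETH. There are constants $\kappa,c>0$ such that, for every integer $a\ge1$, no learner does all of the following for all sufficiently large $k$:*

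1. *it uses $T=k^a$ samples per group;*
2. *it runs in time $k^{c\log k}$;*
3. *on every $\kappa$-conditioned instance with $k$ groups and $|\mathcal H|\le k$, it outputs a $(c/a)$-optimal policy with probability at least $2/3$.*

*Under ETH, the same holds with running time $k^{\log k/(\log\log k)^C}$ for some constant $C$.*

The constants do not depend on $a$, and $c/a=c\log k/\log T$. Theorem 2 of Wang et al. (2026) gives a polynomial-time learner whose error is $O\big(\log(k+k\log|\mathcal H|\log\frac1\delta)/\log T\big)$ with probability $1-\delta$. At these sample sizes, their guarantee is therefore optimal among polynomial-time learners up to a constant factor, even on $\kappa$-conditioned instances.

### 3.1. A Learner with the Min-Max Rate

The next algorithm minimizes the empirical error with slack. It enumerates sparse policies, in the manner of Lipton et al. (2003).

**Algorithm 1**

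1. **Input:** an accuracy $\alpha\in(0,1)$ and the empirical risk matrix $\widehat R$.
2. Set $s=\lceil\ln(4k)/(2\alpha^2)\rceil$. Let $\mathcal N$ be the set of uniform distributions on multisets of $s$ hypotheses.
3. For each $\mathbf q\in\mathcal N$, compute $\widehat{\mathcal E}(\mathbf q)=\max_{\mathbf q'\in\mathcal N}\operatorname{gain}_{3\alpha}(\widehat R\mathbf q,\widehat R\mathbf q')$.
4. **Output:** a minimizer $\widehat{\mathbf q}$ of $\widehat{\mathcal E}$.

**Theorem 2** *If $T\ge\ln(2k|\mathcal H|/\delta)/(2\alpha^2)$, then with probability at least $1-\delta$,*

$$\mathcal E_0(\widehat{\mathbf q})\le\inf_{\mathbf q}\mathcal E_{6\alpha}(\mathbf q)+6\alpha .$$

*In particular, on a $\kappa$-conditioned instance the output is $6(\kappa+1)\alpha$-optimal. The running time is $|\mathcal H|^{2s}\operatorname{poly}(k,|\mathcal H|,T,s)$.*

The proof is in Appendix A. For the instances of Theorem 1 and a fixed target error $\varepsilon\le c$, we obtain the following tradeoff.

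| Samples per group | Time | Error $\varepsilon$ attainable? |
|---|---|---|
| $k^{O(1/\varepsilon)}$ | $k^{O(1/\varepsilon)}$ | Yes (Wang et al., 2026) |
| $O(\log k/\varepsilon^2)$ | $k^{O(\log k/\varepsilon^2)}$ | Yes (Theorem 2) |
| $k^{\lfloor c/\varepsilon\rfloor}$ | $k^{c\log k}$ | No, under Gap-ETH (Theorem 1) |

### 3.2. Instances without a Conditioning Guarantee

Over all instances, the logarithmic rate cannot be improved by any amount of computation.

**Theorem 3** *Let $k$ be sufficiently large and $k\le T\le2^{\sqrt k}$. For every learner, there is an instance with $k$ groups and $|\mathcal H|\le k$ on which its error exceeds $\log k/(4600\log T)$ with probability greater than $1/3$.*

## 4. Theoretical Analysis

We first build an *amplifier*: a family of hypotheses on which approximate optimality requires knowing a bit that the samples do not reveal. We then arrange that a learner can avoid these hypotheses only by certifying that a formula is nearly satisfiable. The true optimum avoids them, and we prove that it is well conditioned.

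Two elementary facts are used throughout.

**Bands.** Suppose the groups are divided into an ordered list of *bands*, such that in both $\mathbf r$ and $\mathbf r'$ every entry of an earlier band is at least every entry of a later band. Each sorted vector is then the concatenation of its sorted bands. Hence, if $\mathbf r'\le\mathbf r$ coordinatewise on all bands before a band $J$,

$$\operatorname{gain}_0(\mathbf r,\mathbf r')\ge\operatorname{gain}_0(\mathbf r|_J,\mathbf r'|_J).\tag{1}$$

**Coupling.** Suppose $|\mathcal H|\le k$, and that $R^0$ and $R^1$ each differ from a matrix $R^\circ$ by at most $\zeta$ in every entry, where

$$Tk^2\zeta\le1/24.\tag{2}$$

A sample consists of at most $Tk^2$ independent bits. Its law under either $R^0$ or $R^1$ is therefore within total variation distance $1/24$ of its law under $R^\circ$. Consider a learner that is $\varepsilon$-optimal with probability at least $2/3$ on each of $R^0$ and $R^1$. When run on $R^\circ$, it outputs a policy that is $\varepsilon$-optimal for *both* with probability at least $1-2(1/3+1/24)=1/4$.

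### 4.1. The Amplifier

The first lemma gives a convex set in which every point can be improved by a constant, given a little slack.

**Lemma 1** *For every integer $N\ge4$, there is a linear map $G:\Delta(\{0,\dots,N\})\to[0,2]^{N(N+2)}$ with the following property. For every $\mathbf p$, some $\mathbf p'$ satisfies $\operatorname{gain}_{2/N}(G(\mathbf p),G(\mathbf p'))\ge1/2$.*

**Proof** For a nonnegative vector $\mathbf x=(x_0,\dots,x_N)$ with sum at most $1$, let $B(\mathbf x)$ have the entries $x_s/j$, for $0\le s\le N$ and $j\in[N]$. When $\beta\ge1/N$, exactly $\sum_s\lfloor x_s/\beta\rfloor$ of these entries are at least $\beta$.

Suppose $\bar{\mathbf x}$ is obtained by *merging* some coordinates of $\mathbf x$: their sum is placed in one of them, and the others are set to zero. The count above cannot decrease. So for every rank $m$,

$$\sigma_m(B(\bar{\mathbf x}))\ge\sigma_m(B(\mathbf x))-1/N.\tag{3}$$

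Indeed, this is trivial if $\sigma_m(B(\mathbf x))<1/N$, and otherwise we apply the count with $\beta=\sigma_m(B(\mathbf x))$.

Given $\mathbf p$, put $x_s=p_s(1-s/N)$. The vector $G(\mathbf p)$ has two bands. The upper band is $2\cdot\mathbf 1-B(\mathbf x)$, with entries in $[1,2]$. The lower band has the entries $\sum_{t<s}p_t\in[0,1]$, for $s\in[N]$. This map is affine on the simplex, and so can be written as a linear map.

*Case 1: $\max_sx_s\le1/2$.* Let $\mathbf p'$ be the point mass at $0$. Then $\mathbf x'=(1,0,\dots,0)$ dominates the vector obtained by merging all of $\mathbf x$ into coordinate $0$. By (3), each sorted entry of the upper band rises by at most $1/N$. The smallest entry of that band falls from $2-\max_sx_s\ge3/2$ to $1$.

*Case 2: $x_t>1/2$ for some $t$.* Then $t<N$ and $p_t>1/2$. Form $\mathbf p'$ by moving all the mass at $t$ to $t+1$. The vector $\mathbf x'$ is obtained by merging coordinate $t$ into coordinate $t+1$ and then subtracting $p_t/N$ there. By (3), each sorted entry of the upper band rises by at most $2/N$.

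In the lower band, only the entry $s=t+1$ changes, and it falls by $p_t$. That band is nondecreasing in $s$ both before and after the change. So one of its sorted entries falls by more than $1/2$, and the others stay fixed. ∎

We now link copies of this example. In each copy, a policy must use up a resource, since otherwise a competitor could use that resource as slack. Any slack received from the preceding copy then frees a much larger amount of the resource.

Fix $L\ge3$, and set

$$\rho=4/N,\qquad \mathcal G=[L]\times\{0,\dots,N\}\times\{0,1\}.$$

We write elements of $\mathcal G$ as $(l,t,e)$ and call $l$ the *stage*. Let $\mathbf z$ be a nonnegative measure on $\mathcal G$ with total mass $\lambda\le1$. Let $\mu_l$ be the mass of stage $l$, and let $\mathbf p^l$ be the conditional law of $t$ in that stage (arbitrary if $\mu_l=0$). For a hidden bit $\xi\in\{0,1\}$, define

$$v_1=\rho^{L-2}\,\mathbf z(\text{stage }1,\ e\ne\xi),\qquad v_l=\mathbf z(\text{stage }l,\ e=1)\quad(2\le l\le L),$$

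$$W_l=\mu_lG(\mathbf p^l)+(v_{l-1}-\rho v_l)\mathbf 1\qquad(2\le l\le L).$$

Each $W_l$ is linear in $\mathbf z$, with entries in $[-\lambda,2\lambda]$. The amplifier's risk vector $\Phi^\xi(\mathbf z)$ is the concatenation of the blocks

$$\frac1{64}\left[\Big(1+\frac{8(L-l)}{L}\Big)\mathbf 1+W_l\right],\qquad l=2,\dots,L.$$

Its entries lie in $[0,1/4]$. We define $\Phi^\circ$ in the same way but with $v_1=0$. It differs from either $\Phi^\xi$ by at most $\rho^{L-2}$.

**Lemma 2** *Suppose $0<\mu\le\mu_l\le2/L$ for all $l$. Then there are a bit $\xi$ and a measure $\mathbf z'$ with the same stage masses such that $\operatorname{gain}_0(\Phi^\xi(\mathbf z),\Phi^\xi(\mathbf z'))\ge\mu/128$.*

**Proof** For any measure with these stage masses, the entries of $W_l$ lie in $[-2/L,6/L]$. Consecutive offsets differ by $8/L$, so the blocks $l=2,\dots,L$ form bands in that order.

Suppose first that $v_l\le\mu_l/2$ for some $l\ge2$, and take either value of $\xi$. In stage $l$, set $e=1$ and replace $\mathbf p^l$ by the distribution given by Lemma 1. Earlier blocks do not change. The increase in $v_l$ lowers every entry of $W_l$ by at least $\rho\mu_l/2=2\mu_l/N$, which pays for the slack in Lemma 1. Hence $\operatorname{gain}_0(W_l,W_l')\ge\mu_l/2$, and (1) gives the claim.

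Otherwise $v_l>\mu/2$ for every $l\ge2$. Choose $\xi$ so that at least half the mass of stage $1$ has $e\ne\xi$. By changing only the bits $e$, lower $v_l$ by

$$\rho^{L-1-l}\mu/2\qquad\text{for }l=1,\dots,L-1.$$

This moves mass at most $\mu/2$ in each stage, so it is feasible. For $2\le l<L$, the changes in $v_{l-1}$ and $\rho v_l$ cancel, and $W_l$ is unchanged. Every entry of $W_L$ falls by $\mu/2$. Again (1) gives the claim. ∎

**Proof of Theorem 3** Take $\mathcal H=\mathcal G$, with

$$N=\lfloor k^{1/4}\rfloor,\qquad L=2+\lceil20\log T/\log k\rceil,\qquad\varepsilon=1/(200L).$$

Let $R^\xi$ consist of the $2L$ risks $\frac34\pm\frac14(\mu_l-1/L)$, followed by $\Phi^\xi(\mathbf q)$. Define $R^\circ$ in the same way from $\Phi^\circ$. We have $L\le23\log T/\log k\le23\sqrt k/\log k$. So for large $k$ there are at most $k$ groups and at most $k$ hypotheses. Add groups of risk zero to reach exactly $k$.

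For large $k$ we have $\rho\le k^{-1/5}$, and hence $\rho^{L-2}\le T^{-4}$. Thus (2) holds. It remains to show that no policy is $\varepsilon$-optimal for both $R^0$ and $R^1$.

The min-max value is $3/4$, so such a policy would satisfy $|\mu_l-1/L|\le4\varepsilon$ for all $l$. Lemma 2 then applies with $\mu=196\varepsilon$. By (1), the error for one value of $\xi$ is at least $196\varepsilon/128>\varepsilon$, a contradiction. Finally, $\varepsilon\ge\log k/(4600\log T)$. ∎

### 4.2. Encoding a Formula

Let $\varphi$ be an instance of $\mathrm{GapSAT}(D,\gamma)$ with $n$ clauses. Set

$$b=(3D+1)\lceil\sqrt n\rceil,\qquad\theta=\frac{\gamma}{16D(3D+1)^2}\le\frac14,\qquad\Sigma=\mathbb F_2^5.$$

We encode assignments as $b\times b$ matrices over $\Sigma$. Row $i$ will be restricted to a set $\mathcal A_i\subseteq\Sigma^b$, and column $j$ to a set $\mathcal C_j\subseteq\Sigma^b$.

Consider a distribution $\nu$ on pairs $(i,x)$ with $x\in\mathcal A_i$. Let $\tau(\nu)$ be the total variation distance between the law of $i$ and the uniform law on $[b]$. Define

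$$d_{j,y}(\nu)=\Pr_{(i,x)\sim\nu}[x_j\ne y_i],\qquad u_j(\nu)=\min_{y\in\mathcal C_j}d_{j,y}(\nu),\qquad\operatorname{val}(\nu)=\tau(\nu)+\frac1b\sum_{j=1}^bu_j(\nu).$$

**Lemma 3** *In time $2^{O(b)}$, one can either determine that $\varphi$ is unsatisfiable or construct nonempty sets $\mathcal A_i,\mathcal C_j$ with the following properties.*

*(a) Each $\mathcal C_j$ is an $\mathbb F_2$-linear space of size at most $2^b$, and distinct words in it have distance at least $b/2$.*

*(b) If $\varphi$ is satisfiable, some matrix $X$ has every row $X_i\in\mathcal A_i$ and every column $X^j\in\mathcal C_j$.*

*(c) If every assignment violates at least $\gamma n$ clauses, then $\operatorname{val}(\nu)\ge4\theta$ for every $\nu$.*

The proof is in Appendix B. Now fix $a\ge1$, let $n$ be sufficiently large, and put

$$N=2^b,\quad k=2^{8b},\quad L=16a+50,\quad M=8b(a+3),\quad\varepsilon=\frac{\theta}{200L}.$$

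**Hypotheses.** There are two kinds:

- A *plain* hypothesis is a pair $(i,x)$ with $x\in\mathcal A_i$.
- A *marked* hypothesis is a tuple $(i,x,S,g)$ with $x\in\mathcal A_i$, $S\subseteq[b]$, $|S|\ge\theta b$ and $g\in\mathcal G$.

For a policy $\mathbf q$, let $\nu_{\mathbf q}$ be the law of $(i,x)$, and let $\lambda$ be the marked mass. The marked part induces a measure $\mathbf z_{\mathbf q}$ on $\mathcal G$, with total mass $\lambda$ and stage masses $\mu_l$.

**Balance functions.** Let $\mathcal F$ consist of the functions

$$\mathbf q(i\in U)-|U|/b\quad(U\subseteq[b]),\qquad\pm(\mu_l-\lambda/L)\quad(l\in[L]).$$

They take values in $[-1,1]$, and $\mathcal F$ is closed under negation. The maximum over the first family is $\tau(\nu_{\mathbf q})$.

**Tests.** For $j\in[b]$ and $y\in\mathcal C_j$, define

$$\pi_{j,y}(h)=\begin{cases}\theta&\text{if $h$ is marked and }j\in S,\\ \mathbb I\{x_j\ne y_i\}&\text{otherwise.}\end{cases}$$

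Let $\pi_{j,y}(\mathbf q)$ be its mean under $\mathbf q$, and let $\pi(\mathbf q)$ be the vector of all these means.

**Groups.** Suppose $\varphi$ is satisfiable, and fix $X$ as in Lemma 3(b). For $\xi\in\{0,1\}$, the instance $R^\xi$ has the following bands, from highest to lowest.

| Band | Risks | Indexed by |
|---|---|---|
| Balance | $\frac34+\frac14f(\mathbf q)$ | $f\in\mathcal F$ |
| Scale $M+1$ | $\frac12-2^{-(M+1)}\big(3-\pi_{j,X^j}(\mathbf q)\big)$ | $j\in[b]$ |
| Scale $r$, for $r=M,\dots,5$ | $\frac12-2^{-r}\big(3-\pi_{j,y}(\mathbf q)\big)$ | $j\in[b]$, $y\in\mathcal C_j$ |
| Scale $4$ | $\frac12-2^{-4}(2+\lambda)$ | one group |
| Amplifier | $\Phi^\xi(\mathbf z_{\mathbf q})$ | as in Section 4.1 |
| Padding | $0$ | enough to reach $k$ groups |

All risks are affine in $\mathbf q$ and lie in $[0,1]$, so they define a risk matrix. The balance band lies in $[\frac12,1]$, scale $r$ lies in $[\frac12-3\cdot2^{-r},\frac12-2\cdot2^{-r}]$, and the amplifier lies in $[0,\frac14]$. The listed order therefore holds for every policy. There are $O(ab2^{7b})$ hypotheses and, before padding, $O(a2^{2b})$ groups. Both numbers are at most $k$ for large $n$.

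Only scale $M+1$ depends on $X$. Define $R^\circ$ by replacing the tests at that scale by $0$, replacing $\Phi^\xi$ by $\Phi^\circ$, and rounding every entry down to a multiple of $2^{-M}$. This matrix can be computed from $\varphi$ alone, whether or not $\varphi$ is satisfiable.

Since $\rho\le N^{-1/2}$, both $\rho^{L-2}$ and $2^{-M}$ are at most $k^{-(a+3)}$. Hence $R^\circ$ is within $2k^{-(a+3)}$ of each $R^\xi$, and (2) holds for $T=k^a$.

### 4.3. The Instances Are Well Conditioned

Let $\mathbf q^*$ be uniform on the plain hypotheses $(i,X_i)$. All balance functions vanish at $\mathbf q^*$, and

$$\pi_{j,y}(\mathbf q^*)=\operatorname{dist}(y,X^j)/b.$$

Let $F(\mathbf q)$ be the $b$-th smallest entry of $\pi(\mathbf q)$, so that $F(\mathbf q^*)=0$. Together with the balance of the rows, this one rank controls the whole sorted test vector.

**Lemma 4** *For any policy $\mathbf q$, put $\omega=F(\mathbf q)+\tau(\nu_{\mathbf q})$. Then $\lambda\le\omega/\theta^2$, and for every rank $m$,*

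$$|\sigma_m(\pi(\mathbf q))-\sigma_m(\pi(\mathbf q^*))|\le\omega/\theta^2.$$

**Proof** If $\omega\ge\theta/4$, then $\omega/\theta^2\ge1$ and both claims are trivial. Assume $\omega<\theta/4$. Write $F$, $\pi_{j,y}$, $\tau$ and $d_{j,y}$ for the values at $\mathbf q$ or $\nu_{\mathbf q}$. Let $s_j$ be the mass of the marked hypotheses with $j\in S$. The definition of the tests gives

$$\pi_{j,y}\ge\theta d_{j,y},\qquad\pi_{j,y}\ge\theta s_j,\qquad|\pi_{j,y}-d_{j,y}|\le s_j.\tag{4}$$

Suppose two distinct words $y,y'\in\mathcal C_j$ both have test value at most $F$. Whenever $y_i\ne y_i'$, the symbol $x_j$ differs from at least one of them. By Lemma 3(a) and (4),

$$\tfrac12-\tau\le d_{j,y}+d_{j,y'}\le2F/\theta.$$

This contradicts $\omega<\theta/4$. At least $b$ tests have value at most $F$, so each $j$ has exactly one such word. Call it $y^j$. By (4), both $s_j$ and $d_{j,y^j}$ are at most $F/\theta$.

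Every marked hypothesis has $|S|\ge\theta b$. Therefore $\theta\lambda\le\frac1b\sum_js_j\le F/\theta$, which proves the first claim.

For the second claim, every $y\in\mathcal C_j$ satisfies

$$\big|\pi_{j,y}-\operatorname{dist}(y,y^j)/b\big|\le s_j+d_{j,y^j}+\tau\le2\omega/\theta\le\omega/\theta^2.$$

The three terms account for replacing $\pi_{j,y}$ by $d_{j,y}$, replacing $x_j$ by $y^j_i$, and making $i$ uniform. Since $\mathcal C_j$ is linear, the multiset $\{\operatorname{dist}(y,y^j):y\in\mathcal C_j\}$ equals the multiset $\{\operatorname{dist}(y,X^j):y\in\mathcal C_j\}$. So $\pi(\mathbf q)$ is entrywise within $\omega/\theta^2$ of a permutation of $\pi(\mathbf q^*)$. ∎

Scale $M+1$ varies too little to be detected from samples. It nevertheless limits the possible gain at scale $M$, which limits the gain at scale $M-1$, and so on. The constants do not accumulate along this sequence.

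**Lemma 5** *Both $R^0$ and $R^1$ are $\kappa$-conditioned with $\kappa=3/\theta^2$.*

**Proof** Fix $\xi$, a slack $\eta\ge0$, a policy $\mathbf q$, and a rank $m$ that is admissible for $(R^\xi\mathbf q^*,R^\xi\mathbf q)$. We bound the gain $\sigma_m(R^\xi\mathbf q^*)-\sigma_m(R^\xi\mathbf q)$.

Since $\mathcal F$ is closed under negation, every policy has largest risk at least $3/4$. So the gain is nonpositive if $m=1$. If $m>1$, the constraint at rank $1$ gives $|f(\mathbf q)|\le4\eta$ for all $f\in\mathcal F$. In particular, $\tau(\nu_{\mathbf q})\le4\eta$. We now consider the band containing $m$.

*Balance band.* The gain is at most $\eta$.

*Scale $M+1$.* These tests are nonnegative and vanish at $\mathbf q^*$, so the gain is nonpositive.

*Scale $r$, with $4\le r\le M$.* All ranks of scale $r+1$ precede $m$. The $b$-th smallest test at scale $r+1$ equals $0$ at $\mathbf q^*$ and is at least $F(\mathbf q)$ at $\mathbf q$. This includes the case $r=M$, because scale $M+1$ consists of $b$ of the tests. Admissibility therefore gives $2^{-(r+1)}F(\mathbf q)\le\eta$, and

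$$\omega\le(2^{r+1}+4)\eta\le3\cdot2^r\eta.\tag{5}$$

By Lemma 4, the gain is at most $2^{-r}\omega/\theta^2\le3\eta/\theta^2$.

*Amplifier or padding.* All ranks of scale $5$ precede $m$, so (5) holds with $r=4$. Lemma 4 gives $\lambda\le48\eta/\theta^2$. Since $\mathbf z_{\mathbf q^*}=0$, each risk in these bands differs from its value at $\mathbf q^*$ by at most $2\lambda/64\le3\eta/\theta^2$. ∎

### 4.4. From a Good Policy to a Certificate

It remains to show that a successful learner solves the gap problem.

**Lemma 6** *Suppose $\mathbf q$ is $\varepsilon$-optimal for both $R^0$ and $R^1$. Then $\lambda<\theta$. Moreover, the law $\nu$ of $\mathbf q$ conditioned on plain hypotheses satisfies $\operatorname{val}(\nu)<4\theta$.*

**Proof** The min-max value is $3/4$, so $|f(\mathbf q)|\le4\varepsilon$ for every $f\in\mathcal F$.

Suppose $\lambda\ge\theta$. Then each stage satisfies

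$$196\varepsilon=\theta/L-4\varepsilon\le\mu_l\le1/L+4\varepsilon\le2/L.$$

Take $\xi$ and $\mathbf z'$ from Lemma 2. Define $\mathbf q'$ by keeping the plain part of $\mathbf q$ and the marginal of $(i,x,S)$ on its marked part, and drawing $g$ independently from $\mathbf z'/\lambda$. No risk above the amplifier changes. By (1), the error of $\mathbf q$ on $R^\xi$ is at least $196\varepsilon/128>\varepsilon$, a contradiction. Thus $\lambda<\theta$, and

$$\tau(\nu)\le\tau(\nu_{\mathbf q})+\lambda<4\varepsilon+\theta\le2\theta.$$

Next suppose $\frac1b\sum_ju_j(\nu)\ge2\theta$. Since $u_j\le1$, the set $S=\{j:u_j(\nu)\ge\theta\}$ has size at least $\theta b$. Define $\mathbf q'$ by replacing each plain hypothesis $(i,x)$ with $(i,x,S,g)$, where $g$ is uniform on $\mathcal G$.

The balance functions do not change, and neither do the tests with $j\notin S$. For $j\in S$ and any $y\in\mathcal C_j$,

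$$\pi_{j,y}(\mathbf q')-\pi_{j,y}(\mathbf q)=(1-\lambda)\big(\theta-d_{j,y}(\nu)\big)\le0.$$

So no risk above scale $4$ increases, including those at scale $M+1$. The risk at scale $4$ falls by $(1-\lambda)/16>\varepsilon$. By (1), this again contradicts optimality. Hence $\frac1b\sum_ju_j(\nu)<2\theta$, and $\operatorname{val}(\nu)<4\theta$. ∎

**Proof of Theorem 1** Take $\kappa=3/\theta^2$ and $c\le\theta/13200$. Since $L\le66a$, we have $c/a\le\varepsilon$. Suppose a learner satisfies conditions 1 and 3 and runs in time $t(k)$. We solve $\mathrm{GapSAT}(D,\gamma)$ as follows.

1. Apply Lemma 3, and reject if it finds $\varphi$ unsatisfiable.
2. Construct $R^\circ$ and draw $k^a$ samples per group from it.
3. Run the learner for at most $t(k)$ steps.
4. Accept if and only if it returns a policy with $\lambda<1$ whose plain conditional law $\nu$ has $\operatorname{val}(\nu)<4\theta$.

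If every assignment violates at least $\gamma n$ clauses, Lemma 3(c) shows that we never accept.

If $\varphi$ is satisfiable, Lemma 5 shows that the learner's guarantee applies to $R^0$ and $R^1$. By the coupling argument and Lemma 6, we accept with probability at least $1/4$. Four independent repetitions raise this above $2/3$.

The total time is $2^{O(ab)}+t(k)^{O(1)}$, where the implied constants are absolute. For fixed $a$, the first term is $2^{O(\sqrt n)}$. If $t(k)=k^{c\log k}=2^{64cb^2}$, the second term is $2^{O(cn)}$, with an implied constant that depends only on $D$. A sufficiently small $c$, independent of $a$, then contradicts Gap-ETH.

If instead $t(k)=k^{\log k/(\log\log k)^C}$, the total time is $2^{O(n/(\log n)^C)}$. Any $C>C_0$ contradicts ETH. ∎

## 5. Conclusion and Future Work

For $|\mathcal H|\le k$, two separate barriers meet the $\log k/\log T$ guarantee of Wang et al. (2026). Over all instances, with $k\le T\le2^{\sqrt k}$, the samples do not contain enough information to do better. On instances with constant condition number, they contain enough for the ordinary min-max rate. Under ETH, a polynomial-time learner still cannot do better there, once that constant is large enough.

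Two questions remain. Our constant $\kappa$ is large, and we do not know how small it can be made. Also, the time bounds match in their dependence on $k$ for fixed $\varepsilon$, but we do not know whether the factor $1/\varepsilon^2$ in the exponent of Algorithm 1 is necessary.

## Appendix A. Proof of Theorem 2

By Hoeffding's inequality and a union bound, every entry of $\widehat R-R$ has absolute value at most $\alpha$, with probability at least $1-\delta$. Assume this event.

Every policy $\mathbf q$ has an approximation $\widetilde{\mathbf q}\in\mathcal N$ with $\|R\mathbf q-R\widetilde{\mathbf q}\|_\infty\le\alpha$ (Althöfer, 1994; Lipton and Young, 1994). Indeed, the empirical law of $s$ draws from $\mathbf q$ fails this bound with probability at most $2ke^{-2s\alpha^2}\le1/2$.

Since each $\sigma_j$ is $1$-Lipschitz, the inequality $\|\mathbf r-\widetilde{\mathbf r}\|_\infty+\|\mathbf r'-\widetilde{\mathbf r}'\|_\infty\le\beta$ implies

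$$\operatorname{gain}_\eta(\mathbf r,\mathbf r')\le\operatorname{gain}_{\eta+\beta}(\widetilde{\mathbf r},\widetilde{\mathbf r}')+\beta.\tag{6}$$

We apply (6) twice with $\beta=3\alpha$. First, for any policy $\mathbf q'$,

$$\operatorname{gain}_0(R\widehat{\mathbf q},R\mathbf q')\le\operatorname{gain}_{3\alpha}(\widehat R\widehat{\mathbf q},\widehat R\widetilde{\mathbf q}')+3\alpha\le\widehat{\mathcal E}(\widehat{\mathbf q})+3\alpha.$$

Second, for any policy $\mathbf q$ and any $\mathbf q'\in\mathcal N$,

$$\operatorname{gain}_{3\alpha}(\widehat R\widetilde{\mathbf q},\widehat R\mathbf q')\le\operatorname{gain}_{6\alpha}(R\mathbf q,R\mathbf q')+3\alpha\le\mathcal E_{6\alpha}(\mathbf q)+3\alpha.$$

Together with $\widehat{\mathcal E}(\widehat{\mathbf q})\le\widehat{\mathcal E}(\widetilde{\mathbf q})$, these give $\mathcal E_0(\widehat{\mathbf q})\le\mathcal E_{6\alpha}(\mathbf q)+6\alpha$. The algorithm examines at most $|\mathcal H|^{2s}$ pairs and sorts two vectors for each pair. ∎

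## Appendix B. Proof of Lemma 3

**The partition.** Let $w=\lceil\sqrt n\rceil$. Divide the clauses into $b$ blocks of at most $w$ clauses each, allowing empty blocks. Each variable shares a block with fewer than $3Dw$ other variables.

Place the at most $3n$ variables one at a time into classes $V_1,\dots,V_b$ of capacity $3w$, so that variables sharing a block go to different classes. At each step, fewer than $3Dw$ classes are excluded by conflicts, and fewer than $w$ are full. Since $b=(3D+1)w$, a class is always available. Thus block $i$ contains at most one variable of $V_j$. If there is one, we call it the variable of cell $(i,j)$.

**A code.** There is a linear map $E:\mathbb F_2^b\to(\mathbb F_2^4)^b$ that sends every nonzero vector to a word with at least $b/2$ nonzero symbols. To construct it, choose the images of the basis vectors greedily, as in the Gilbert–Varshamov argument. At each step the current span has at most $2^{b-1}$ words. Each of them has at most $2^b16^{b/2}=8^b$ words at distance less than $b/2$. Since $2^{b-1}8^b<16^b$, a suitable next word exists, and exhaustive search finds it in time $2^{O(b)}$.

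**Columns.** For an assignment $\beta$ to $V_j$, padded with zeros to length $b$, define $y(\beta)\in\Sigma^b$ as follows. The first bit of $y(\beta)_i$ is the value of the variable of cell $(i,j)$, or $0$ if there is none. The other four bits are $E(\beta)_i$. Let $\mathcal C_j$ be the image of this linear map. Then (a) holds.

**Rows.** For $x\in\Sigma^b$, read the first bit of $x_j$ as the value of the variable of cell $(i,j)$, when that variable exists. Let $\mathcal A_i$ consist of the words that satisfy every clause of block $i$ under this reading. If some $\mathcal A_i$ is empty, then $\varphi$ is unsatisfiable. Encoding a satisfying assignment column by column proves (b).

**Soundness.** Suppose every assignment violates at least $\gamma n$ clauses. Choose any words $y^j\in\mathcal C_j$. They are the columns of a matrix $Y$ that encodes some assignment $\beta$. Let $Z$ be any matrix with rows $Z_i\in\mathcal A_i$.

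A clause of block $i$ that $\beta$ violates is satisfied by $Z_i$. So $Z$ and $Y$ differ in row $i$ at the cell of one of its variables. Each cell is counted by at most $D$ clauses. Hence $Z$ and $Y$ differ in at least $\gamma n/D\ge4\theta b^2$ cells, where we used $w^2\le4n$.

If $\tau(\nu)=0$, draw each row $Z_i$ from the conditional law of $x$ given $i$. Then

$$\frac1b\sum_jd_{j,y^j}(\nu)=\frac{\mathbb E[\operatorname{dist}(Z,Y)]}{b^2}\ge4\theta.$$

For general $\nu$, make $i$ uniform while keeping the conditional laws of $x$, choosing them arbitrarily for indices of mass zero. This changes $\nu$ by $\tau(\nu)$ in total variation. So the left side, evaluated at the original $\nu$, is at least $4\theta-\tau(\nu)$. Minimizing over the words $y^j$ proves (c). ∎
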